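\documentclass[a4paper,12pt]{article}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}

\begin{document}
\title{\LARGE\bf A Short Proof of Equilibrium Existence in the Sponsored Search Duopoly with Splittable Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Chiu modeled two search engines with fixed positive supplies that compete for
budget-constrained advertisers. Their main theorem says that, when budgets can be split, the market
has an equilibrium: each engine charges the optimal price for the budgets it holds, and no advertiser
prefers to move. We give a short, self-contained proof. We first write the price of a single engine
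as a maximum of minima of affine functions of the budgets, which makes its continuity evident. We
then move the advertisers from one engine to the other along a single path and apply the intermediate
value theorem. Ties need no separate treatment, and at most one advertiser splits its budget. The same
formula also shows that, whenever the equilibrium prices are positive, the monopoly price lies between
them.
\end{abstract}

\section{Introduction}
A search engine sells the attention of its users to advertisers, each of whom has a value per unit of
attention and a budget. When two engines share the market, their prices determine where the
advertisers go, and the advertisers' budgets in turn determine the prices. Is there a state in which
neither side wants to change?

Liu and Chiu \cite{LC} observed that there may be none if each advertiser must pick one engine. An
\emph{undetermined} advertiser makes whichever engine it joins so expensive that it prefers the other.
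Their main theorem \cite[Theorem 2]{LC} shows that such an advertiser can split its budget so as to
become exactly indifferent, and they conclude that equilibrium prices exist. Most of their proof is
a case analysis showing that the output of their pricing algorithm is continuous in a budget.

This paper replaces that analysis by a formula. It makes three contributions.
\begin{itemize}
  \item We show that the pricing algorithm returns $\max_k\min\{w_k,T_k\}$, where $w_k$ is the $k$-th
  smallest value and $T_k$ is the total budget of advertisers $k,k+1,\ldots$ per unit of supply.
  \item For two engines with positive supplies and splittable budgets, we obtain both the theorem on
  the undetermined advertiser and the existence of an equilibrium from a sign change of one function
  on one path. The only outside result used is the intermediate value theorem.
  \item As a by-product, we show that an equilibrium with positive prices can be viewed as one pooled
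  monopoly. This gives the prices explicitly when an advertiser is undetermined, and compares them
  with the monopoly price.
\end{itemize}

Section \ref{sec:related} reviews earlier proofs and the sources of our ideas. Section \ref{sec:mono}
derives the formula, Section \ref{sec:duo} treats the duopoly, and Section \ref{sec:concl} concludes.
The whole proof of the main theorem consists of Lemma \ref{lem:formula} and Theorem \ref{theo:main}.

\section{Related Work}\label{sec:related}
Two lines of work establish equilibrium in this market. The first is the direct argument of
\cite{LC}. It sorts the advertisers by their relative value for the two engines, shows that the
updated price ratio is a monotone step function of the current one, and distinguishes whether its
graph meets the diagonal on a step or at a jump. At a jump it applies the intermediate value theorem,
after a lemma \cite[Lemma 5]{LC} that proves monotonicity in a budget through an optimization problem
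and continuity through five subcases. We keep their ordering and their idea of shifting a budget
continuously. We need neither monotonicity result, none of the subcases, and no distinction between
steps and jumps.

The second line concerns \emph{quasi-linear Fisher markets}, of which this model is a two-good
instance. There, existence follows from the fixed-point argument of Arrow and Debreu \cite{AD} (see
\cite{BKL} for a recent reduction to exchange markets), from convex programs and their optimality
conditions \cite{CYZ,Cole}, or from a limit of perturbed auctions \cite{Borgs}. Conitzer et al.\
\cite{Conitzer} give an elementary proof. They show that feasible pacing multipliers are closed under
maxima, obtain a largest vector by compactness, and redistribute goods along chains of tied bidders to
show that it is an equilibrium. Finster, Goldberg and Lock \cite{FGL} use a related semilattice of
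feasible prices. These proofs cover any number of goods, whereas ours is for two. To recover the
statement of \cite{LC} from them, one must still match their prices with the pricing algorithm and
arrange that only the prescribed advertiser splits. Our proof produces that form directly.

The ingredients we add are classical. The max--min expression is a discrete Sugeno integral
\cite{Sugeno}, and its description as the crossing point of two monotone sequences is familiar from
the $h$-index \cite{TN}. The same price appears, in a two-case form, in the uniform price auction of
Dobzinski and Paes Leme \cite{DPL}. Transferring items in order of a value ratio, so that at most one
is divided, is the idea of the adjusted winner procedure of Brams and Taylor \cite{BT}. Joining the
steps of a monotone function into a connected curve is a standard device. Our contribution is to
combine these into a short proof of the theorem of \cite{LC}.

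\section{The Monopoly Market Model}\label{sec:mono}
Consider one engine with supply $S>0$ and $n$ advertisers with values $0\le w_1\le\cdots\le w_n$ and
budgets $b_1,\ldots,b_n\ge0$. Put $w_0=0$ and
\begin{equation*}
    T_k=\frac{b_k+\cdots+b_n}{S}.
\end{equation*}
The \emph{optimal price} $p^*$ is defined by the following rule, which is Algorithm 1 of \cite{LC}.
Find the first $j\in\{1,\ldots,n\}$ with $T_j\le w_j$ and return $\max\{T_j,w_{j-1}\}$. If there is no
such $j$, return $w_n$. An engine without advertisers thus has price $0$, and we take an empty maximum
to be $0$.

\begin{lem}\label{lem:formula}
The optimal price is
\begin{equation}\label{eq:formula}
    p^*=\max_{1\le k\le n}\min\{w_k,T_k\}.
\end{equation}
In particular:
\begin{enumerate}[(a)]
  \item $p^*$ is a continuous function of the budgets;
  \item $p^*>0$ if and only if $w_ib_i>0$ for some $i$;
  \item $p^*$ is unchanged if we delete an advertiser with zero budget, or delete all advertisers with
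  value below $p^*$.
\end{enumerate}
\end{lem}
\begin{proof}
The $w_k$ are non-decreasing and the $T_k$ are non-increasing. So $\min\{w_k,T_k\}$ equals $w_k$ for
$k<j$ and $T_k$ for $k\ge j$, and the largest of these terms is $\max\{w_{j-1},T_j\}$. If there is no
$j$, every term equals $w_k$ and the largest is $w_n$. This proves (\ref{eq:formula}).

Parts (a) and (b) can be read off from (\ref{eq:formula}). The deletions in (c) leave the remaining
terms unchanged, and the deleted terms are not needed for the maximum: a term with $b_k=0$ is at most
the next term (or is $0$ if $k=n$), and a term with $w_k<p^*$ is less than $p^*$.
\end{proof}

\section{The Duopoly Market Model}\label{sec:duo}
Now let there be two engines with supplies $S_1,S_2>0$. In \cite{LC} the supplies come from an earlier
stage of competition for users; here they are arbitrary. Advertiser $i\in\{1,\ldots,m\}$ has budget
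$B_i\ge0$, value $v_i\ge0$ at engine 1, and value $\rho_iv_i$ at engine 2. We number the advertisers
so that their \emph{discount factors} satisfy $0\le\rho_1\le\cdots\le\rho_m\le1$.

\subsection{Competition for Advertisers}
A \emph{division} is a vector $\alpha\in[0,1]^m$, under which advertiser $i$ brings the budget
$(1-\alpha_i)B_i$ to engine 1 and $\alpha_iB_i$ to engine 2. The advertiser \emph{splits} if
$0<\alpha_i<1$. Let $p_1(\alpha)$ and $p_2(\alpha)$ be the optimal prices of the two engines, each
computed from its own supply, values and budgets. By Lemma \ref{lem:formula}(c), we may list all $m$
advertisers at both engines, including those who bring nothing.

At positive prices, a unit of budget earns advertiser $i$ the utility $\max\{v_i/p_1-1,0\}$ at engine
1 and $\max\{\rho_iv_i/p_2-1,0\}$ at engine 2. Engine 1 is therefore a best choice when
$\rho_ip_1\le p_2$, and engine 2 is a best choice when $\rho_ip_1\ge p_2$.

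\begin{defn}
A division $\alpha$ is an \emph{equilibrium} if its prices $p_1=p_1(\alpha)$ and $p_2=p_2(\alpha)$
satisfy, for every $i$,
\begin{equation}\label{eq:equil}
    \alpha_i<1\ \Rightarrow\ \rho_ip_1\le p_2,
    \qquad\qquad
    \alpha_i>0\ \Rightarrow\ \rho_ip_1\ge p_2.
\end{equation}
\end{defn}

This is the \emph{Nash equilibrium price pair} of \cite[Definition 1]{LC}, extended by their
assumption of splittable budgets so that an indifferent advertiser may use either engine or both.
Indeed, suppose that $p_1>0$ and no $\rho_i$ equals $p_2/p_1$. Then (\ref{eq:equil}) and Lemma
\ref{lem:formula}(c) show that $p_1$ and $p_2$ are the optimal prices for the sets
\begin{equation*}
    \{i:\rho_i\le p_2/p_1,\ v_i\ge p_1\}
    \quad\mbox{and}\quad
    \{i:\rho_i>p_2/p_1,\ \rho_iv_i\ge p_2\},
\end{equation*}
which is their definition. As in \cite{LC}, each engine takes the budgets it holds as given.

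For $a\in[0,1]$, write $\alpha^{l,a}=(0,\ldots,0,a,1,\ldots,1)$, with $a$ in position $l$. Advertiser
$l$ is \emph{undetermined} if
\begin{equation}\label{eq:undet}
    p_2(\alpha^{l,1})>\rho_l\,p_1(\alpha^{l,1})
    \quad\mbox{and}\quad
    p_2(\alpha^{l,0})<\rho_l\,p_1(\alpha^{l,0}).
\end{equation}
This is the condition of \cite{LC} with denominators cleared: the price ratio is above $\rho_l$ when
$l$ joins engine 2, and below $\rho_l$ when $l$ joins engine 1.

We can now prove the main theorem. Part (ii) is \cite[Theorem 2]{LC}, part (i) is the existence
result that it serves, and part (iii) says when both engines charge a positive price.

\begin{theo}\label{theo:main}
Let $S_1,S_2>0$ and let budgets be splittable.
\begin{enumerate}[(i)]
  \item There is an equilibrium in which at most one advertiser splits.
  \item If advertiser $l$ is undetermined, then $\alpha^{l,a^*}$ is an equilibrium for some
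  $a^*\in(0,1)$. Its prices $p_1^*,p_2^*$ are positive and satisfy $p_2^*/p_1^*=\rho_l$.
  \item If $\rho_kv_kB_k>0$ for some $k$, then both prices are positive in every equilibrium.
\end{enumerate}
\end{theo}
\begin{proof}
We move a division $\alpha$ and a trial price ratio $\nu$ along a polygonal path. Start from
$\alpha=(1,\ldots,1)$ and $\nu=0$. For $l=1,\ldots,m$ in turn, first raise $\nu$ to $\rho_l$, and then
lower $\alpha_l$ from $1$ to $0$. At every point of the path at most one advertiser splits, and
\begin{equation}\label{eq:path}
    \alpha_i<1\ \Rightarrow\ \rho_i\le\nu,
    \qquad\qquad
    \alpha_i>0\ \Rightarrow\ \rho_i\ge\nu.
\end{equation}
By Lemma \ref{lem:formula}(a), the function
\begin{equation*}
    G=p_2(\alpha)-\nu\,p_1(\alpha)
\end{equation*}
is continuous along the path. At a zero of $G$, multiplying the inequalities between $\rho_i$ and
$\nu$ in (\ref{eq:path}) by $p_1(\alpha)\ge0$ gives (\ref{eq:equil}). So every zero of $G$ is an
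equilibrium.

(i) At the start $\nu=0$, so $G\ge0$. At the end engine 2 holds no budget, so $p_2=0$ and $G\le0$. By
the intermediate value theorem, $G$ has a zero.

(ii) On the segment where $\alpha_l$ is lowered we have $\nu=\rho_l$, and (\ref{eq:undet}) says that
$G$ goes from positive to negative. Hence $p_2^*=\rho_lp_1^*$ at some $a^*\in(0,1)$. The second
inequality in (\ref{eq:undet}) also gives $\rho_l>0$ and $p_1(\alpha^{l,0})>0$. The same advertisers
hold positive budgets at engine 1 for $a=a^*$ as for $a=0$, so $p_1^*>0$ by Lemma
\ref{lem:formula}(b).

(iii) If $\alpha_k<1$, then $p_1>0$ by Lemma \ref{lem:formula}(b), and $p_2\ge\rho_kp_1>0$. If
$\alpha_k=1$, then $p_2>0$ for the same reason, and $\rho_kp_1\ge p_2>0$.
\end{proof}

The condition in (iii) is necessary: without it, Lemma \ref{lem:formula}(b) gives $p_2=0$ under every
division.

\subsection{Comparison with the Monopoly Price}
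The proof of the main theorem is complete. We add a further use of formula (\ref{eq:formula}), which
starts from a test for comparing the optimal price with a given number.

\begin{lem}\label{lem:clear}
In the setting of Section \ref{sec:mono}, for every $x>0$,
\begin{equation*}
    p^*\ge x\iff\sum_{i:\,w_i\ge x}b_i\ge xS,
    \qquad\qquad
    p^*\le x\iff\sum_{i:\,w_i>x}b_i\le xS.
\end{equation*}
\end{lem}
\begin{proof}
By (\ref{eq:formula}), $p^*\ge x$ exactly when some $k$ has $w_k\ge x$ and $T_k\ge x$. It suffices to
try the first $k$ with $w_k\ge x$, and if there is none, both sides of the first equivalence fail.
The same argument with strict inequalities shows that $p^*>x$ exactly when
$\sum_{i:\,w_i>x}b_i>xS$, which gives the second equivalence.
\end{proof}

Taking $x=p^*$ shows that a positive optimal price clears the market. Advertisers with $w_i>p^*$
spend their whole budgets, and those with $w_i=p^*$ can afford the rest of the supply. Thus, in an
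equilibrium with positive prices, both engines sell out and every advertiser gets its highest
affordable utility.

Let $p_M$ be the optimal price when engine 1 owns the whole supply $S=S_1+S_2$ and faces the values
$v_i$ and budgets $B_i$. Liu and Chiu derive $p_2\le p_M\le p_1$ from expected demands
\cite[Theorem 3]{LC}, by adding the clearing conditions of the two engines. With Lemma
\ref{lem:clear}, the same addition works for each individual instance.

\begin{theo}\label{theo:pool}
Consider an equilibrium with positive prices, and let $\nu=p_2/p_1$. Then $p_1$ is the optimal price
of a single engine with supply $S_1+\nu S_2$, budgets $B_i$ and values
$u_i=v_i\max\{1,\rho_i/\nu\}$. Moreover, $p_2\le p_M\le p_1$.
\end{theo}
\begin{proof}
By (\ref{eq:equil}), we have $u_i=v_i$ if $\alpha_i<1$, and $\nu u_i=\rho_iv_i$ if $\alpha_i>0$. So at
any engine that advertiser $i$ uses, its ratio of value to price is $u_i/p_1$. Apply Lemma
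\ref{lem:clear} to each engine at its own price and add the results:
\begin{equation}\label{eq:pool}
    \sum_{i:\,u_i>p_1}B_i\ \le\ p_1S_1+p_2S_2\ \le\ \sum_{i:\,u_i\ge p_1}B_i.
\end{equation}
The middle term is $p_1(S_1+\nu S_2)$, so Lemma \ref{lem:clear} gives the first claim.

Since $p_2>0$, some $\alpha_k$ is positive, and so $\nu\le\rho_k\le1$. Hence $p_2\le p_1$, and
$\nu u_i\le v_i\le u_i$ for all $i$. From (\ref{eq:pool}) we obtain
\begin{equation*}
    \sum_{i:\,v_i>p_1}B_i\le p_1S
    \quad\mbox{and}\quad
    p_2S\le\sum_{i:\,v_i\ge p_2}B_i.
\end{equation*}
By Lemma \ref{lem:clear}, these inequalities say that $p_M\le p_1$ and $p_M\ge p_2$.
\end{proof}

In Theorem \ref{theo:main}(ii) the ratio $\nu=\rho_l$ is known in advance. One evaluation of
(\ref{eq:formula}) on the pooled market therefore gives both prices.

\begin{expl}
Take a single advertiser with $v,B,\rho>0$. This is the market used in \cite{LC} to show that an
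equilibrium may fail to exist without splitting. The advertiser is undetermined, and Theorem
\ref{theo:pool} gives
\begin{equation*}
    p_1^*=\min\Bigl\{v,\frac{B}{S_1+\rho S_2}\Bigr\},\qquad p_2^*=\rho\,p_1^*.
\end{equation*}
These prices arise when the fraction $a^*=\rho S_2/(S_1+\rho S_2)$ of the budget goes to engine 2.
\end{expl}

\section{Conclusion and Future Work}\label{sec:concl}
For two engines with positive supplies and splittable budgets, the existence theorem of Liu and Chiu
follows from a max--min formula and one sign change. The path relies on there being two engines, since
a single number then orders the advertisers' preferences. With more engines, equilibria exist by the
general results of Section \ref{sec:related}, and it would be interesting to have an equally short
proof. Another direction is the different game in which an engine anticipates how advertisers will
move after a price change, which the equilibrium notion used here does not address.

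\begin{thebibliography}{99}
\bibitem{LC} J. Liu and D. M. Chiu. Mathematical modeling of competition in sponsored search market.
arXiv:1006.1019, 2010. A version appeared at NetEcon 2010; statement numbers refer to the arXiv
version.
\bibitem{AD} K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy.
\emph{Econometrica}, 22:265--290, 1954.
\bibitem{BKL} E. Baldwin, P. Klemperer and E. Lock. Solving the Arctic product-mix auction.
arXiv:2609.36346, 2026.
\bibitem{CYZ} L. Chen, Y. Ye and J. Zhang. A note on equilibrium pricing as convex optimization. In
\emph{Proc.\ WINE}, 2007.
\bibitem{Cole} R. Cole, N. Devanur, V. Gkatzelis, K. Jain, T. Mai, V. Vazirani and S. Yazdanbod.
Convex program duality, Fisher markets, and Nash social welfare. In \emph{Proc.\ ACM EC}, 2017.
\bibitem{Borgs} C. Borgs, J. Chayes, N. Immorlica, K. Jain, O. Etesami and M. Mahdian. Dynamics of bid
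optimization in online advertisement auctions. In \emph{Proc.\ WWW}, 2007.
\bibitem{Conitzer} V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, E. Sodomka, N. E. Stier-Moses
and C. Wilkens. Pacing equilibrium in first-price auction markets. arXiv:1811.07166.
\bibitem{FGL} S. Finster, P. W. Goldberg and E. Lock. Competitive and revenue-optimal pricing with
budgets. \emph{Theoretical Economics}, 20:1135--1153, 2025.
\bibitem{Sugeno} M. Sugeno. \emph{Theory of Fuzzy Integrals and Its Applications}. PhD thesis, Tokyo
Institute of Technology, 1974.
\bibitem{TN} V. Torra and Y. Narukawa. The $h$-index and the number of citations: two fuzzy integrals.
\emph{IEEE Transactions on Fuzzy Systems}, 16(3):795--797, 2008.
\bibitem{DPL} S. Dobzinski and R. Paes Leme. Efficiency guarantees in auctions with budgets.
arXiv:1304.7048, 2013.
\bibitem{BT} S. J. Brams and A. D. Taylor. \emph{Fair Division: From Cake-Cutting to Dispute
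Resolution}. Cambridge University Press, 1996.
\end{thebibliography}

\end{document}
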